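# A Gaussian Speed Limit for Control-Cost-Parametrized Inverse-Optimal Stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krstić and Bhan attach to each admissible convex control cost an "expander" that turns a nominal stabilizer into an inverse-optimal one. On a scalar plant, one of their costs cuts the time needed to reach accuracy $\varepsilon$ from $\Lambda=\ln(1/\varepsilon)$ to about $\ln\Lambda$. We show that this does not extend to higher dimension. For smooth single-input plants of dimension at least two, with a nondegenerate control Lyapunov function and a nominal law of linear size near the input direction, every cost has worst-case settling time at least $c\sqrt\Lambda$. Uniform decay therefore cannot beat a Gaussian. In the plane, a staircase expander attains this order when the nominal law is linearizable, dissipates quadratically, and is underdamped at some larger gain. For the double integrator with $u_0=-k_0(x_1+x_2)$, $1<k_0\le2$, we find the exact constants: the least settling time is $(2+o(1))\sqrt\Lambda$, and the best Gaussian decay under a single cost is $e^{-(1/8-o(1))t^2}$. For linear underdamped planar loops with time-varying relative input errors of size $\delta$, the optimal order becomes $\sqrt\Lambda+\Lambda/\ln(1/\delta)$.

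## 1. Introduction

**Background.** Sontag's formula [1] and the Freeman–Kokotović formula [2] produce a stabilizer $u_0$ from a control Lyapunov function (CLF). Krstić and Bhan [3] add a functional design parameter. Given a convex control cost $\gamma$, they set
$$
\Theta(s)=s-\frac{\gamma(s)}{\gamma'(s)},\qquad \kappa=\Theta^{-1},\qquad u^*=\operatorname{sgn}(u_0)\,\kappa(|u_0|), \tag{1}
$$
and show that $u^*$ minimizes a functional $\int_0^\infty[q(x)+r(x)\gamma(|u|)]\,dt$. They propose searching over $\gamma$ for good closed-loop performance, using a neural approximation of the map $\gamma\mapsto\kappa$.

Their Example 2 shows what such a search can gain. For $\dot x=u$ and $u_0=-x$, a suitable cost lowers the time to reach $|x|\le\varepsilon$ from $\Lambda+O(1)$ to $\ln\Lambda+O(1)$, where
$$\Lambda:=\ln(1/\varepsilon).$$

**This paper's aim and results.** We ask how fast the best member of the family can be. In dimension $n\ge2$, under the nondegeneracy conditions of Sections 2 and 3, no cost settles a ball of initial states in less than $c\sqrt\Lambda$. This holds even if the cost is chosen with knowledge of $\varepsilon$. Under the same conditions, the cost used in [3, Example 2] needs time at least of order $\Lambda$.

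The obstruction comes from the monotonicity of $\kappa$. At a scale where the gain $\kappa(s)/s$ is moderate, every passing trajectory loses a fixed amount of time. Over a long range of scales where the gain is high, some trajectory is held away from the input direction and decays only exponentially. With $N$ moderate scales these two delays are of order $N$ and $\Lambda/N$, so one of them is at least of order $\sqrt\Lambda$.

For underdamped planar loops we construct costs that attain this balance. Their expanders are smoothed staircases. A trajectory that is slow on one stair slides along the edge of the next and merges with a distinguished fast trajectory. Each trajectory is therefore slow at most once.

**Related literature.** Contractors and expanders were introduced in [4], whose Lemma 1 recovers a cost from a contractor by quadrature. Our Lemma 1 adapts that idea to the class of costs in [3].

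The closest work on decay rates is by Ghisi, Gobbino and Haraux [5]. They show that a time-dependent damping coefficient can give all solutions of an oscillator any prescribed decay, and that a coefficient which stays overdamped cannot. We borrow their idea of alternating weak and strong damping, and Theorem 2(2) parallels their Proposition 2.7. Their gain is scheduled in time and is the same for all solutions. An expander is static and monotone, and this restriction produces the Gaussian limit. For static monotone friction, Vázquez [6] studies the fast orbits that stop in finite time, whereas our question concerns all orbits from a ball.

The arrival-time bounds of [7] start from a given envelope on the speed of the closed loop. Our bound assumes no envelope on the gain of the expander. It reflects the structure (1), since unrestricted continuous feedback stabilizes the double integrator in finite time [8]. Slow motion under high gain [9], logarithmically spaced quantizers [10], and the contraction estimate for monotone inclusions [11] are classical ingredients of our proofs.

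**Paper's specific contributions.**

- *A lower bound for the whole family.* Theorem 1 proves the $\sqrt\Lambda$ bound for $n\ge2$ when the CLF is nondegenerate and $u_0$ has linear size near the input direction. The half-Sontag law meets the latter condition automatically.
- *Costs that attain it.* Theorem 2 attains the bound for underdamped planar loops with a linearizable nominal law and quadratic dissipation. For linear planar loops, underdamping is also necessary. Theorem 3 gives exact constants for the double integrator with $1<k_0\le2$.
- *The effect of approximation.* For linear underdamped planar loops, Theorem 4 determines the best settling time under bounded relative input errors, up to constant factors.

**Organization of the paper.** Section 2 fixes the setting and characterizes expanders. Section 3 proves the speed limit. Section 4 states the matching planar results, and Section 5 treats approximate feedback. Section 6 contains the remaining proofs.

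## 2. Costs, Expanders, and Settling Times

Consider $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$ and $u\in\mathbb R$. Throughout, we assume the following.

- The functions $f,g,V$ are $C^2$, with $f(0)=0$ and $g(0)\ne0$.
- $V$ is positive definite and proper, and its Hessian $H=\nabla^2V(0)$ is positive definite.
- $W$ is continuous and positive definite, and $L_gV=0$ implies $L_fV\le-W$.
- The nominal law $u_0=-\max\{0,L_fV+W\}/L_gV$, set to zero where $L_gV=0$, is continuous.

As in [3], a cost $\gamma$ is *admissible* if it is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\gamma(0)=0$, $\gamma'\in\mathcal K_\infty$ and $\gamma''>0$. By [3, Lemma 1], its expander satisfies $\kappa\in\mathcal K_\infty$ and $\kappa(s)>s$ for $s>0$. Hence $\dot V\le-W$ along every solution under (1).

The *settling time* $T_\gamma(R,\varepsilon)$ is the supremum, over closed-loop solutions with $|x(0)|\le R$, of the first time at which $|x|\le\varepsilon$. It is finite. Because $V$ decreases and is locally comparable to $|x|^2$, the state remains $O(\varepsilon)$ afterwards.

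**Lemma 1.** *A function $\kappa\in\mathcal K_\infty$ is the expander of an admissible cost if and only if, on $(0,\infty)$, it is $C^1$ with $\kappa'>0$ and $\kappa(s)>s$, and*
$$
\int_0^1\frac{ds}{\kappa(s)-s}=\int_1^\infty\frac{ds}{\kappa(s)-s}=\infty. \tag{2}
$$
*Condition (2) holds if $\kappa(s)/s$ is bounded along a sequence tending to $0$ and along a sequence tending to $\infty$.*

*Proof.* For an admissible cost, $\Theta'=\gamma\gamma''/(\gamma')^2>0$, which gives the regularity of $\kappa$. Put $E(s)=\gamma'(\kappa(s))$. Then (1) reads
$$\gamma(\kappa(s))=(\kappa(s)-s)E(s). \tag{3}$$
Differentiation gives $E'/E=1/(\kappa(s)-s)$, and (2) follows from $E\in\mathcal K_\infty$.

Conversely, let $E(s)=\exp\int_1^s dr/(\kappa(r)-r)$ and define $\gamma$ by (3). Differentiation gives $\gamma'=E\circ\kappa^{-1}$. This function has a positive continuous derivative and belongs to $\mathcal K_\infty$ by (2). Also $\gamma(0^+)=0$. Thus $\gamma$ is admissible, and (3) says that its expander is $\kappa$.

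Finally, if $\kappa(s)\le Cs$, the interval $[s/2,s]$ contributes at least $1/(2C)$ to the integral of $1/(\kappa(r)-r)$. ∎

**Example 1 (Further acceleration of the scalar plant).** By Lemma 1, some expander equals $s\ln(1/s)\ln\ln(1/s)$ near zero. For $\dot x=u$ and $u_0=-x$ it gives $T_\gamma=\int_\varepsilon^R ds/\kappa(s)=\ln\ln\Lambda+O(1)$. The assumption $n\ge2$ below is therefore essential. △

## 3. The Speed Limit

**Theorem 1 (Gaussian speed limit).** *Let $n\ge2$. Suppose that $|u_0(x)|/|x|$ lies between two positive constants for all small $x\neq0$ in some open double cone about the line $\mathbb Rg(0)$. Fix $R>0$.*

1. *There are $c,\varepsilon_0>0$ such that, for every admissible $\gamma$ and every $\varepsilon\le\varepsilon_0$,*
$$\boxed{T_\gamma(R,\varepsilon)\ge c\sqrt{\ln(1/\varepsilon)}}$$
2. *If $s\gamma'(s)/\gamma(s)$ has a limit in $[1,\infty]$ as $s\to0^+$, then $T_\gamma(R,\varepsilon)\ge c_\gamma\Lambda$ for some $c_\gamma>0$ and all small $\varepsilon$.*

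*Proof.* Choose flow-box coordinates $(z,y)\in\mathbb R^{n-1}\times\mathbb R$ at the origin in which $g=\partial_y$. Since $H>0$, the function $L_gV$ has the sign of $y$ in a narrow cone about the $y$-axis, near the origin. Rescale $z$ so that this cone and the cone of the hypothesis both contain $\{|z|\le|y|\}$, and write $\|x\|=\max\{|z|,|y|\}$. On a small set $\{\|x\|\le r_0\}\subset\{|x|\le R\}$ we then have
$$
\|f(x)\|\le M\|x\|,\qquad 
\kappa(c_1|y|)\le-\operatorname{sgn}(y)\,u^*\le\kappa(c_2|y|)\quad\text{if }|z|\le|y|. \tag{4}
$$
The positive constants $r_0,M,c_1\le c_2$ do not depend on $\gamma$.

Let $\varepsilon'$ be a fixed multiple of $\varepsilon$ such that $|x|\le\varepsilon$ implies $\|x\|<\varepsilon'$. Put $T=T_\gamma(R,\varepsilon)$ and $\lambda=c_1/c_2$. Call a level $s\in(0,r_0]$ *weak* if $\kappa(c_1s)\le3Ms$.

*Weak levels are frequent.* We claim that every interval $[r,re^{2MT}]\subset[\varepsilon',r_0]$ contains a weak level. Suppose one does not, and start a solution at $y=0$, $|z|=re^{MT}$. As long as $t\le T$ and $|y|\le|z|$, we have $|\dot z|\le M|z|$, so $|z|$ stays in the interval. At a first time with $|y|=|z|$, (4) would give
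$$\tfrac{d}{dt}(|y|-|z|)\le2M|y|-\kappa(c_1|y|)<0,$$
which is impossible. Thus $\|x\|\ge\varepsilon'$ on $[0,T]$, contradicting the definition of $T$.

*Each weak level causes a delay.* Let $s$ be weak and consider the shell $\lambda s/2\le\|x\|\le\lambda s$. Almost everywhere, the derivative of $\|x\|$ is that of $|z|$ or of $|y|$. The second case occurs only when $|z|\le|y|$, and then $|u^*|\le\kappa(c_1s)\le3Ms$. Therefore $|\frac d{dt}\|x\||\le4Ms$ in the shell, and crossing it takes time at least $\lambda/(8M)$.

Now cut $[2\varepsilon'/\lambda,r_0]$ into consecutive intervals with endpoint ratio $e^{2MT+1}$, discarding a remainder. In each, choose a weak level from the lower subinterval of ratio $e^{2MT}$. The corresponding shells are disjoint, and a solution starting at $\|x\|=r_0$ crosses all of them by time $T$. There are thus at most $8MT/\lambda$ intervals, so
$$
\ln\frac{\lambda r_0}{2\varepsilon'}\le(2MT+1)\Big(\frac{8MT}{\lambda}+1\Big).
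$$
This proves part 1.

For part 2, use $\Theta(s)/s=1-\gamma(s)/(s\gamma'(s))$. If the limit equals $1$, then $\kappa(s)/s\to\infty$ and no sufficiently small level is weak. The first claim then bounds $\varepsilon'e^{2MT}$ from below by a positive constant. If the limit exceeds $1$, then $\kappa(s)/s$ is bounded near zero, and (4) gives $|\frac d{dt}\|x\||\le C_\gamma\|x\|$. ∎

Part 2 covers all power costs, as well as the cost in [3, Examples 1 and 2], for which the limit is $1$.

**Corollary 1 (Half-Sontag family).** *Under the assumptions of Section 2, the conclusions of Theorem 1 hold whenever $n\ge2$ and $u_0$ is the half-Sontag law.*

*Proof.* This law satisfies $|u_0|=\frac12|L_gV|\,(\xi+\sqrt{\xi^2+1})$ with $\xi=L_fV/(L_gV)^2$. For small $x$ in a narrow cone about $\mathbb Rg(0)$, $|L_gV|$ is comparable to $|x|$. Since $L_fV=O(|x|^2)$, $\xi$ is bounded there. ∎

## 4. Fastest Costs for Planar Plants

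In this section and the next, we assume that $n=2$, that $W$ dominates a positive multiple of $|x|^2$ near zero, and that
$$u_0(x)=-Kx+O(|x|^2),\qquad K\ne0.$$
Put $A=Df(0)$ and $B=g(0)$. We show in Section 6.1 that $KB>0$, so Theorem 1 applies.

Call the loop *underdamped* if $A-\lambda BK$ has nonreal eigenvalues for some $\lambda>1$. The cost $s^p$ has expander $ps/(p-1)$, so this means that some power cost gives an oscillatory linearization.

**Theorem 2 (Attainment in the plane).** *Under these assumptions:*

1. *If the loop is underdamped, there is one admissible cost with $T_\gamma(R,\varepsilon)=O(\sqrt\Lambda)$ for every $R>0$. Consequently, all solutions with $|x(0)|\le R$ satisfy $|x(t)|\le Ce^{-ct^2}$, with positive constants that may depend on $R$.*
2. *If the loop is not underdamped, and the plant and $u_0$ are linear, then $T_\gamma(R,\varepsilon)\ge c\Lambda-C$, with $c>0$ and $C$ independent of $\gamma$.*

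For the double integrator the constants can be found exactly. Take
$$
\dot x_1=x_2,\quad\dot x_2=u,\qquad V=x_1^2+(x_1+x_2)^2,\qquad W=2x_1^2+2(k_0-1)(x_1+x_2)^2, \tag{5}
$$
for which $u_0=-k_0(x_1+x_2)$.

**Theorem 3 (Exact constants).** *For (5) with $1<k_0\le2$ and any $R>0$,*
$$
\boxed{\lim_{\varepsilon\to0}\ \inf_\gamma\frac{T_\gamma(R,\varepsilon)}{\sqrt\Lambda}=2,\qquad\quad
\min_\gamma\ \limsup_{\varepsilon\to0}\frac{T_\gamma(R,\varepsilon)}{\sqrt\Lambda}=2\sqrt2}
$$
*In particular, one cost gives $|x(t)|\le e^{-(1/8-o(1))t^2}$ uniformly on bounded sets of initial states. No cost gives $|x(t)|\le Ce^{-ct^2}$ uniformly on a ball about the origin with $c>1/8$.*

Fixing the cost before the accuracy is known thus increases the optimal constant by a factor of $\sqrt2$.

**Example 2 (Reshaping the standard LQR).** For the double integrator, let $V$ be the value function of $\int(|x|^2+u^2)\,dt$ and let $W=|x|^2$. Then $u_0=-\frac12(x_1+\sqrt3\,x_2)$, and $\gamma(s)=s^2$ returns the linear-quadratic regulator, with decay $e^{-\sqrt3t/2}$. In the time $t/\sqrt3$ and the state $(x_1/3,x_2/\sqrt3)$, the plant and nominal law are those of (5) with $k_0=3/2$. The best Gaussian decay available through a change of control cost is therefore $e^{-(1/24-o(1))t^2}$. △

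## 5. Settling under Approximated Feedback

An approximation of the expander with small uniform error preserves practical stability [3, Theorem 2]. To study convergence across all scales, we consider relative errors. Define $T_{\gamma,\delta}$ like $T_\gamma$, but with input $(1+d(t))u^*(x)$ and with the supremum also taken over measurable $d$ satisfying $|d|\le\delta$.

**Theorem 4 (Speed versus precision).** *In the setting of Section 4, let the plant and $u_0$ be linear and the loop underdamped. For each $R>0$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon,\delta>0$,*
$$
c\Big(\sqrt\Lambda+\frac{\Lambda}{\ln(1/\delta)}\Big)\le\inf_\gamma T_{\gamma,\delta}(R,\varepsilon)\le C\Big(\sqrt\Lambda+\frac{\Lambda}{\ln(1/\delta)}\Big).
$$

Guaranteeing the order $\sqrt\Lambda$ thus requires a number of correct digits proportional to $\sqrt\Lambda$, and that many suffice. The lower bound uses a time-varying error. It limits what can be certified from a relative error bound alone and makes no claim about a particular trained network.

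## 6. Proofs of Theorems 2, 3, and 4

### 6.1. Proof of Theorem 2

**Normal form.** From $u_0L_gV\le0$ we obtain $(Kx)(B^\top Hx)\ge0$ for all $x$. Hence $K$ is a positive multiple of $B^\top H$, and $k_0:=KB>0$. Choose linear coordinates $x=(z,y)$ with $B=e_2=(0,1)$ and $Kx=k_0y$. The linearization becomes
$$\dot z=-\sigma z+a_{12}y,\qquad\dot y=a_{21}z+\beta y+u.$$
In these coordinates $H$ is diagonal. The quadratic terms of $\dot V\le-W$ under $u_0$ give $\sigma>0$ and $k_0>\beta$.

Under $u=-ky$, the characteristic polynomial has discriminant $(k-\beta-\sigma)^2-4\alpha$, where $\alpha=-a_{12}a_{21}$. The loop is therefore underdamped exactly when
$$\alpha>0\quad\text{and}\quad k_0<\beta+\sigma+2\sqrt\alpha. \tag{6}$$
From now on we write $\phi(y)=\operatorname{sgn}(y)\kappa(k_0|y|)$.

**Part 2.** If $a_{12}=0$, then $z(t)=e^{-\sigma t}z(0)$ and the claim follows. Otherwise scale $z$ so that $a_{12}=-1$, and start from $z>0$, $y=0$. While $z>0$, the ratio $v=y/z$ satisfies
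$$\dot v\le\alpha+(\beta+\sigma-k_0)v+v^2\qquad\text{whenever }v\ge0.$$
Since (6) fails, the right side is nonpositive at $v_*=\sqrt{\max\{\alpha,0\}}$. By comparison $v\le v_*$, so $\dot z\ge-(\sigma+v_*)z$ for all time. This proves part 2.

**Part 1.** Rescaling the state and time, we bring the linearization to the form
$$\dot z=-\sigma z-y,\qquad\dot y=z+\beta y+u, \tag{7}$$
with $\alpha=1$. Fix $k$ with $\max\{k_0,\beta+\sigma\}<k<\beta+\sigma+2$, and put
$$m=k-\beta,\qquad A_m=\begin{pmatrix}-\sigma&-1\\1&-m\end{pmatrix}.$$
Then $x^\top A_mx\le-\sigma|x|^2$, and the eigenvalues of $A_m$ have imaginary parts $\pm\omega$ with $\omega>0$. The first lemma supplies an arc that descends through arbitrarily many scales in bounded time.

**Lemma 2.** *There is $c_*>0$ with the following property. For every $Q>0$ and all sufficiently small $\rho>0$, there is $c(\rho)\in[c_*/2,2c_*]$ such that the solution of $\dot x=A_mx-c(\rho)e_2$ from $(m+c(\rho),1)$ reaches $(Q\rho,\rho)$ within time $\pi/\omega$, with $y$ strictly decreasing.*

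*Proof.* For small $\eta\ge0$, solve $\dot x=A_mx-e_2$ backward from $x(0)=(Q\eta,\eta)$. The function $\dot y$ is an exponentially weighted sinusoid with $\dot y(0)<0$. Its last zero before time $0$ lies in $(-\pi/\omega,0)$ and is simple, so it depends continuously on $\eta$. At that time the state is $(mY(\eta)+1,Y(\eta))$, with $Y$ positive and continuous.

Dividing the solution by $Y(\eta)$ gives the required arc, with $\rho=\eta/Y(\eta)$ and $c(\rho)=1/Y(\eta)$. Every small $\rho$ arises from a small $\eta$, by continuity. Take $c_*=1/Y(0)$. ∎

Set
$$Q=1+e^{2\sigma}(m+2c_*+6),\qquad\theta=\min\{c_*/4,\,1/2\}.$$
Fix $\rho_0\le\theta/(Q+4)$ so that Lemma 2 applies for $\rho\le\rho_0$. Given positive levels $(s_j)_{j\in\mathbb Z}$ with $s_{j+1}/s_j=e^{-\ell_j}\le\rho_0$, put $h_j=c(e^{-\ell_j})s_j$. These heights decrease with $j$. Let $\Psi$ be the odd monotone staircase given by
$$\Psi=h_j\ \text{ on }(s_{j+1},s_j),\qquad\Psi(s_j)=[h_j,h_{j-1}],\qquad\Psi(0)=0. \tag{8}$$

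An *ideal solution* is a solution of $\dot x\in A_mx-\Psi(y)e_2$. The right side is upper semicontinuous with nonempty compact convex values, so solutions exist [12]. Monotonicity of $\Psi$ makes the distance between two solutions nonincreasing, which gives forward uniqueness. Also $|x(t)|\le e^{-\sigma t}|x(0)|$.

The next lemma is robust enough to cover smoothing, nonlinear terms and input errors. Define
$$D_j=\{|x|\le(Q+2)s_j\},\qquad\nu_j=\min\Big\{1,\frac{\sigma}{8c_*+2}\Big\}\frac{s_{j+2}^2}{s_{j-1}},\qquad t_0=\frac1\sigma\ln\frac{Q+2}\theta+1+\frac\pi\omega.$$

**Lemma 3.** *Let $J<N$ and let $x$ solve $\dot x\in A_mx-\Psi(y+\zeta(t))e_2+w(t)$. Suppose that, for each $j\ge J$,*
$$|\zeta|+|w|\le\nu_j\quad\text{whenever }|x|\le(Q+3)s_j. \tag{9}$$
*If $x(0)\in D_J$, then $x$ reaches $D_N$ within time $t_0(N-J)+\sigma^{-1}\max_{J\le j<N}\ell_j$.*

*Proof.* We first study an ideal solution with $|x(0)|\le\theta s_{j-1}$. It satisfies $|x|\le h_{j-1}/2$ and $|y|<s_{j-1}$ for all time. While $|y|>s_j$, we have $\frac d{dt}|y|\le|z|-h_{j-1}\le-h_{j-1}/2$. Consequently,
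$$|y(t)|\le\max\{|y(0)|,s_j\}\ \text{ for }t\ge0,\qquad|y(t)|\le s_j\ \text{ for }t\ge1. \tag{10}$$

Suppose also that $|y(0)|\le2s_j$ and $z(0)\ge(Q-1)s_j$. On $[0,2]$,
$$z\ge e^{-2\sigma}z(0)-4s_j\ge(m+2c_*+2)s_j.$$
Thus $\dot y\ge2s_j$ on $[1,2]$ as long as $y<s_j$, and $y=s_j$ at some time in $[1,2]$. At that time $z-ms_j\in\Psi(s_j)$. By uniqueness, the solution slides along $y=s_j$, with $\dot z=-\sigma z-s_j$, until $z=ms_j+h_j$. It then follows the arc of Lemma 2, scaled by $s_j$, to the point $\xi_{j+1}:=(Q,1)s_{j+1}$. Since $|x|\ge s_j$ when the sliding ends, the total time to reach $\xi_{j+1}$ is at most
$$\sigma^{-1}\ln(|x(0)|/s_j)+\pi/\omega. \tag{11}$$

Let $G_j\subset D_j$ be the union of the closed discs of radius $s_j$ about $\pm\xi_j$. Using odd symmetry, we obtain two facts about ideal solutions.

- **(a)** From $G_j$, the solution reaches $\pm\xi_{j+1}$ within time $t_0$.
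- **(b)** From $D_j$, it either reaches $\{|x|\le(Q+1)s_{j+1}\}$ within time $t_0$, or reaches $\pm\xi_{j+2}$ within time $t_0+\ell_j/\sigma$.

Fact (a) follows from (11). For (b), wait until $|x|\le\theta s_j$, and then one more unit of time, so that $|y|\le s_{j+1}$ by (10). If $|z|\le Qs_{j+1}$, the first alternative holds. Otherwise apply (11) with index $j+1$.

Now compare the perturbed solution with the ideal one from the same point of $D_j$, and let $e$ be their difference. While $|e|\le s_{j+2}$, condition (9) applies. Both arguments of $\Psi$ then have modulus less than $s_{j-1}$, so both values have modulus at most $2c_*s_{j-1}$. Monotonicity gives
$$
\tfrac12\tfrac d{dt}|e|^2\le-\sigma|e|^2+4c_*s_{j-1}|\zeta|+|e||w|\le-\sigma|e|^2+\tfrac\sigma2s_{j+2}^2.
$$
Hence $|e|<s_{j+2}$ for all time.

The perturbed solution therefore moves from $G_j$ to $G_{j+1}$ within time $t_0$. From $D_j$ it moves either to $D_{j+1}$ within time $t_0$, or to $G_{j+2}$ within time $t_0+\ell_j/\sigma$. After a move of the last kind it proceeds through the sets $G_i$, so that move is needed at most once. ∎

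To obtain an admissible cost, suppose that $\nu_j$ is nonincreasing. Let $\psi$ be odd, continuous, nondecreasing, $C^1$ away from zero, and equal to $\Psi$ outside the intervals $\pm[s_j,s_j+\nu_j/2]$. For $|y|<s_{j-1}$ we then have $\psi(y)\in\Psi(y+\zeta)$ with $|\zeta|\le\nu_j/2$. Set
$$\phi(y)=ky+\psi(y),\qquad\kappa(s)=\phi(s/k_0). \tag{12}$$
Since $k>k_0$ and $\phi(s_j)\le(k+2c_*)s_j$, Lemma 1 shows that $\kappa$ is an expander.

Take $s_0=1$ and $\ell_j=\ell_0+|j|$, with $\ell_0\ge\max\{3,\ln(1/\rho_0)\}$. Then $\nu_{j+1}/\nu_j=e^{\ell_{j-1}-2\ell_{j+2}}\le1$, as required. With $\tilde y=-u_0/k_0=y+O(|x|^2)$, the nonlinear closed loop is
$$\dot x=A_mx-\psi(\tilde y)e_2+O(|x|^2+|x||u^*|).$$
For large $j$ and $|x|\le(Q+3)s_j$, it has the form in Lemma 3 with $|\zeta|+|w|\le\nu_j/2+O(s_js_{j-1})$. As $j\to\infty$,
$$s_js_{j-1}=e^{-j^2+O(j)},\qquad\nu_j=e^{-j^2/2+O(j)}.$$
Thus (9) holds for all $j\ge J$ if $J$ is large.

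Since $\dot V\le-W$, solutions from $|x|\le R$ reach $D_J$ in bounded time. By Lemma 3 they reach $D_N$ in time $O(N)$. Some $N=O(\sqrt\Lambda)$ has $D_N\subset\{|x|\le\varepsilon\}$, which proves part 1. ∎

### 6.2. Proof of Theorem 3

Put $z=-x_1$, $y=x_1+x_2$ and $p=x_2=z+y$. The closed loop is
$$\dot z=-p,\qquad\dot p=-\phi(y),\qquad\dot y=p-\phi(y). \tag{13}$$
We use the norm $|x|^2=z^2+y^2$, which changes $R$ and $\varepsilon$ only by bounded factors. It satisfies
$$\tfrac d{dt}|x|\le-(k_0-1)|x|. \tag{14}$$

For an annulus $r_1\le|x|\le r_2$, let $t_{\min}$ and $t_{\max}$ be the infimum and supremum of the times that solutions take to cross it. By Peano's theorem and (14), a nonzero solution extends backward to any larger radius. In particular, no solution spends more than $t_{\max}$ in the annulus. Both lower bounds come from the following inequality.

**Lemma 4.** *For each $a\in(1,2]$ there is $C_a$, independent of the cost and the annulus, such that*
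$$\ln(r_2/r_1)\le(a^2t_{\min}+2)(t_{\max}+C_a). \tag{15}$$

*Proof.* Call a state *fast* if $|\phi(y)|>a|p|>a^2|z|$, and *slow* otherwise. Below, $C_a$ denotes constants depending only on $a$ and $k_0$.

*Step 1. From a slow state, $\ln|x|$ falls by at most $C_a$ in time $a^{-2}$.*

Suppose first that $|p|\le a|z|$ initially. By symmetry take $z>0$, so that $|x|\le4z$ initially. Let $\bar z$ be the maximum of $z$ on $[0,a^{-2}]$. If $p>a\bar z$, then $y>0$ and $\dot p<0$. Hence $p\le a\bar z$ throughout. It follows that $\dot z\ge-a\bar z$ and $z(a^{-2})\ge(1-1/a)\bar z$.

Otherwise we may assume $p>a|z|$ and $\phi(y)\le ap$ initially, so that $|x|\le3p$ initially. Let $\bar p$ be the maximum of $p$ on $[0,a^{-2}]$. If $\phi(y)>a\bar p$, then $\dot y<0$. Hence $\phi(y)\le a\bar p$ throughout, and $p(a^{-2})\ge(1-1/a)\bar p$.

*Step 2. If a solution in the annulus is fast on an open time interval of length $t_f$, then $\ln|x|$ falls there by at most $t_{\max}+C_a(1+t_f)$.*

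By symmetry take $p>0$. Along this arc $(1-1/a)p\le y\le2p$ and $\dot y<0$. Its closure is a graph $p=P(y)$, $y_1\le y\le y_2$, on which $y\le|x|\le C_ay$ and
$$P'=\frac\phi{\phi-P},\qquad\frac{P}{\phi-P}\le C_a\frac y\phi,\qquad\int_{y_1}^{y_2}\frac{dy}{\phi(y)}\le t_f. \tag{16}$$
It suffices to bound $\ln(y_2/y_1)$. We do so by following a second solution, which turns out to decay at rate close to one.

Start it at $y=y_2$, $p=\sqrt a\,P(y_2)$. Initially $\dot y<0$. This persists while $y>0$, because at a first zero of $\dot y$ we would have $\ddot y=-\phi(y)<0$. Let $\tau_1$ be the time at which $y=y_1$. By (13) and (16), the difference $\Delta=p-P(y)$ satisfies
$$\dot\Delta=-\Big(1+\frac P{\phi-P}\Big)\Delta\qquad\text{on }[0,\tau_1]. \tag{17}$$
In particular, $0<p<\phi(y)$ there. For $s\in[y_1,y_2]$, the substitution $dt=-dp/\phi(y)$ and the monotonicity of $\phi$ give
$$\int_{\{t\le\tau_1:\ y\ge s\}}\frac{dt}{\phi(y)}\le\int_0^\infty\frac{dp}{\max\{p,\phi(s)\}^2}=\frac2{\phi(s)}.$$
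Writing $y=y_1+\int_{y_1}^{y_2}\mathbf 1_{\{s\le y\}}\,ds$ and using $\phi(y_1)>y_1$, we deduce
$$\int_0^{\tau_1}\frac{y}{\phi(y)}\,dt\le\frac{2y_1}{\phi(y_1)}+2\int_{y_1}^{y_2}\frac{ds}{\phi(s)}\le2+2t_f.$$
Since $\Delta(0)\ge y_2/C_a$, integration of (17) yields
$$\ln\big(y_2/\Delta(\tau_1)\big)\le\tau_1+C_a(1+t_f). \tag{18}$$

Let $\tau_2\ge\tau_1$ be the first time from $\tau_1$ on with $z\le y_1$. Between these times $y$ cannot reach zero, since there we would have $\dot y=z>0$. So $0<y\le y_1$ and $\frac d{dt}(z+y_1)\ge-(z+y_1)$. Therefore
$$2y_1\ge e^{-(\tau_2-\tau_1)}p(\tau_1)\ge e^{-(\tau_2-\tau_1)}\Delta(\tau_1).$$
Together with (18), this gives $\ln(y_2/y_1)\le\tau_2+C_a(1+t_f)$.

On $[0,\tau_2]$ the second solution satisfies $r_1/C_a\le y_1\le|x|\le C_ar_2$. By (14) it spends at most $C_a$ of this time outside the annulus, so $\tau_2\le t_{\max}+C_a$. This completes Step 2.

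*Step 3.* Take a crossing of duration $t$. Remove the time interval of length $a^{-2}$ that begins at its first slow state, and repeat on what follows. At most $a^2t+1$ intervals are removed. At most $a^2t+2$ fast intervals remain, of total length at most $t$. Sum Steps 1 and 2, enlarge $C_a$, and let $t\downarrow t_{\min}$. ∎

**Lower bounds.** Divide $\varepsilon\le|x|\le R$ into $J$ annuli of equal logarithmic width. Select the one with the smallest $t_{\min}$, and call that value $\tau$. Extending a nearly slowest crossing of it through the other annuli gives, by (15) and the arithmetic–geometric mean inequality,
$$
T_\gamma\ge(J-1)\tau+\frac{\ln(R/\varepsilon)}{J(a^2\tau+2)}-C_a\ge\frac2a\sqrt{\frac{J-1}J\ln\frac R\varepsilon}-2J-C_a.
$$
Letting $\varepsilon\to0$, then $J\to\infty$ and $a\downarrow1$, proves the lower bound $2$.

Next fix a cost with $\limsup T_\gamma/\sqrt\Lambda<\Gamma<\infty$. Use the annuli $Re^{-a^{2i+2}}\le|x|\le Re^{-a^{2i}}$, $i\ge0$. Let $\tau_i$ be their minimal crossing times and put $S_i=\sum_{l<i}\tau_l$. For large $i$, the $i$th annulus has $t_{\max}\le\Gamma a^{i+1}-S_i$. Hence $b:=\liminf S_i/a^i\le\Gamma$, and (15) gives
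$$(a^2-1)a^{2i}\le(a^2\tau_i+2)(\Gamma a^{i+1}-S_i+C_a).$$
Since $S_{i+1}=S_i+\tau_i$, we obtain
$$(a-1)b\ge\liminf\frac{\tau_i}{a^i}\ge\frac{a^2-1}{a^2(\Gamma a-b)}.$$
Thus $(a+1)/a^2\le b(\Gamma a-b)\le\Gamma^2a^2/4$. Letting $a\downarrow1$ gives $\Gamma\ge2\sqrt2$.

**Upper bounds.** We use a staircase with flat stairs. Choose positive heights $(h_j)_{j\in\mathbb Z}$ with $\ell_j:=\ln(h_j/h_{j+1})\ge1$, and put
$$s_j=\sum_{i\ge j}\frac{(h_i-h_{i+1})^2}{2h_i},\qquad\text{so that}\quad\frac{h_j}8\le s_j<\frac{h_j}2.$$
Define $\Psi$ by (8) with these data. An ideal solution now means a solution of (13) with $\phi(y)$ replaced by a value in $\Psi(y)$. The difference $e$ of two ideal solutions satisfies $\frac12\frac d{dt}|e|^2\le|e|^2$, so they are unique forward in time. Since $y\Psi(y)\ge2y^2$, they obey $|x(t)|\le e^{-t}|x(0)|$.

**Lemma 5.** *For $N\ge1$, every ideal solution with $|x(0)|\le s_0$ satisfies $|x|\le3h_N$ by time $N+\max_{0\le j<N}\ell_j+5$.*

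*Proof.* From the corner $(p,y)=(h_j,s_j)$, the solution is $p=h_j(1-t)$, $y=s_j-h_jt^2/2$. It reaches the next corner at time $1-h_{j+1}/h_j<1$. These arcs form one trajectory, the graph of an increasing function $y=Y(p)$. Along it $z$ decreases to zero, so $Y(p)\le p$.

Let $\Omega=\{p\ge0,\ 0\le y\le Y(p)\}$. This set is forward invariant: its upper boundary is a trajectory, the origin is an equilibrium, and $\dot y>0$ near each point of the positive $p$-axis. On $\Omega$ we have $|x|\le p$.

Let $t_1\in[0,\infty]$ be the time at which the given solution enters $\Omega\cup(-\Omega)$. Before then $y\ne0$, and we may take $y>0$. Outside $\Omega$, $y\le s_j$ implies $p<h_j$, so $y$ decreases. On the $j$th stair $\ddot y=-h_j$, and because $s_j<h_j/2$, the stair is passed within unit time. Hence $y(j)\le s_j$ for integers $0\le j\le t_1$.

If $j+1\le t_1$, then also $p(j)\ge-s_j$, since $\dot y\le p(j)$ on $[j,j+1]$ and $y(j+1)\ge0$. Therefore
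$$|x(j)|\le|p(j)|+2y(j)\le2h_j\qquad\text{whenever }j+1\le t_1.$$
This proves the lemma if $t_1\ge N+1$.

Otherwise put $j=\max\{0,\lfloor t_1\rfloor-1\}$. Then $t_1\le j+2$ and $|x(t_1)|\le2h_j$. By symmetry assume $x(t_1)\in\Omega$, so that $0\le p(t_1)<3h_j$. If $p(t_1)<3h_N$ we are done. If not, choose $i$ with $j<i\le N$ and $3h_i\le p(t_1)<3h_{i-1}$.

The inequality $y<s_i$ cannot hold throughout $[t_1,t_1+1]$, because it would imply $p\ge2h_i$ and $\dot y\ge h_i>s_i$ there. So there is a last time $t_2\ge t_1$ at which $y=s_i$. Invariance of $\Omega$ gives $p(t_2)\ge h_i$, and the subsequent descent of $y$ gives $p(t_2)\le h_i$. The solution is thus at the $i$th corner. By exponential decay,
$$t_2-t_1\le\ln(3h_{i-1}/s_i)\le\ell_{i-1}+\ln24.$$
It reaches the $N$th corner by time $t_2+N-i\le N+\ell_{i-1}+5$. ∎

To smooth the staircase, tilt each stair slightly upward and replace each jump by a steep ramp just to the right of $s_j$. Given positive numbers $1\ge\eta_0\ge\eta_1\ge\cdots$, this produces an odd continuous function $\phi$ with three properties:

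- it is $C^1$ on $(0,\infty)$, with $\phi'>0$ and $\phi(y)>2y$ there;
- $\phi(s_j)\le2h_j$ for all $j$;
- for $j\ge0$, its graph over $[-s_j,s_j]$ lies within $\eta_j$ of the graph of $\Psi$.

Since $k_0\le2$, Lemma 1 shows that $\kappa(s)=\phi(s/k_0)$ is an expander. For an actual and an ideal solution from the same point of $\{|x|\le s_j\}$, $j\ge0$, monotonicity gives $\frac12\frac d{dt}|e|^2\le|e|^2+C\eta_j$. Here $C$ depends only on the staircase. Thus, after enlarging $C$,
$$|e(t)|\le Ce^t\sqrt{\eta_j}. \tag{19}$$

For a given $\varepsilon$, take $h_j=8Re^{-j\sqrt\Lambda}$ and $N=\sqrt\Lambda+O(1)$ with $3h_N\le\varepsilon/2$. If $\eta_0$ is small enough, Lemma 5 and (19) give $T_\gamma\le2\sqrt\Lambda+O(1)$.

For a single cost, take $h_0=1$, $\ell_j=1+|j|$ and $\eta_j=e^{-j^9}$. By Lemma 5, ideal solutions from $|x|\le s_0$ satisfy $|x(2N+5)|\le3e^{-N^2/2}$, and hence $|x(t)|\le e^{-t^2/8+O(t)}$. Given a large $t$, put $j=\lceil t^{1/3}\rceil$. By (14), every actual solution from $|x|\le R$ lies in $\{|x|\le s_j\}$ after time $O(t^{2/3})$. Compare it from that moment with an ideal solution. By (19),
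$$|x(t)|\le e^{-(1/8-o(1))t^2}+Ce^{t-t^3/2}.$$
This gives $\limsup T_\gamma/\sqrt\Lambda\le2\sqrt2$. ∎

### 6.3. Proof of Theorem 4

We work in the normal form (7), with $u=-(1+d)\phi(y)$.

**Upper bound.** Use (12) with $s_j=s_0e^{-j\ell}$, where $\ell=\min\{\sqrt\Lambda,\frac17\ln(1/\delta)\}$ and $D_0$ contains the initial ball. Then $\nu_j$ is a fixed multiple of $e^{-6\ell}s_{j-1}$. On $|x|\le(Q+3)s_j$, the input error is $O(\delta s_{j-1})=O(e^{-7\ell}s_{j-1})$. So (9) holds when $\varepsilon$ and $\delta$ are small, and Lemma 3 gives $T_{\gamma,\delta}=O(\Lambda/\ell+\ell)$.

**Lower bound.** Theorem 1 supplies the term $\sqrt\Lambda$. For the other term we use only $d\in\{0,\delta\}$ with $\delta\le1/2$, so that $|x|$ decreases to zero. Put $\vartheta=1/(2+2\sigma)$, fix $\bar k$ large in terms of $\sigma$ and $\beta$, and define
$$F=\{|z|<\vartheta|y|,\ \ |\phi(y)|>\bar k|y|\}.$$
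We build a solution in rounds that begin and end outside $F$. Each round will last at least a fixed time $\tau$ and will retain at least a fraction $c\delta^2$ of the norm. All constants are independent of the cost.

Start at $x(0)\notin F$ with $d=0$. If $|z(0)|\ge\vartheta|y(0)|$, then $|z(0)|$ is comparable to $|x(0)|$, and $|\dot z|\le(1+\sigma)|x(0)|$. Otherwise $|y(0)|\ge|x(0)|/2$, and $|\dot y|\le(1+|\beta|+\bar k)|x(0)|$ whenever $|y|\le|y(0)|$. In both cases $|x(\tau)|\ge c_0|x(0)|$ for fixed $\tau,c_0>0$. If $x(\tau)\notin F$, the round ends.

Suppose instead that $x(\tau)\in F$, say with $y_0:=y(\tau)>0$. In this half of $F$, both $y$ and $\vartheta y-|z|$ decrease, provided $\bar k$ is large. The last entry into $F$ therefore occurred at a point with $\phi(y)=\bar ky$. Since $y_0\ge c_0|x(0)|/2$, monotonicity gives $\phi(y_0)\le k_1y_0$, where $k_1=2\bar k/c_0$.

Continue from $x(\tau)$ in two ways, with $d=0$ and with $d=\delta$. While in $F$, the two continuations are graphs $z_d(y)$ with
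$$z_d'=\frac{\sigma z_d+y}{M_d},\qquad M_d=(1+d)\phi(y)-z_d-\beta y\in[\phi/2,\,2\phi].$$
Here $y/2\le\sigma z_d+y\le3y/2$. The difference $e=z_\delta-z_0$ satisfies $e(y_0)=0$ and $e'=he-w$, where, for $\bar k$ large,
$$h=\frac\sigma{M_\delta}+\frac{\sigma z_0+y}{M_0M_\delta}\le\frac1{2y},\qquad w=\frac{\delta\phi\,(\sigma z_0+y)}{M_0M_\delta}\ge\frac{\delta y}{8\phi(y)}.$$
On $[y_0/2,y_0]$ we have $w\ge\delta/(16k_1)$. If both continuations stay in $F$ down to a level $y\le y_0/2$, then
$$y\ge e(y)=\int_y^{y_0}w(s)\exp\Big(-\int_y^sh\Big)\,ds\ge\frac{\delta}{32k_1}\sqrt{y\,y_0}.$$
This forces $y\ge(\delta/(32k_1))^2y_0$. At least one continuation therefore leaves $F$ with $|x|\ge c\delta^2|x(0)|$. We choose it and end the round at its exit.

Starting from a point with $y=0$ and repeating the rounds gives $T_{\gamma,\delta}\ge c\Lambda/\ln(1/\delta)-C$. Combined with Theorem 1, this proves the lower bound. ∎

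## 7. Conclusions

Under the nondegeneracy conditions of Theorem 1, no choice of control cost gives uniform decay faster than Gaussian once the plant has two or more states. Costs for which $s\gamma'(s)/\gamma(s)$ converges at zero give at best exponential decay. For the underdamped planar loops of Section 4, staircase expanders attain the Gaussian order, and for the double integrator (5) with $1<k_0\le2$ they attain the exact constants.

We have not shown that the order $\sqrt\Lambda$ is attained in dimension three or higher, or for nominal laws without a linearization, which include typical half-Sontag laws. Theorem 1 gives a lower bound in those cases, and the optimal order remains open.

## References

[1] E. D. Sontag, A 'universal' construction of Artstein's theorem on nonlinear stabilization, *Systems & Control Letters* 13 (1989) 117–123.

[2] R. A. Freeman, P. V. Kokotović, Inverse optimality in robust stabilization, *SIAM Journal on Control and Optimization* 34 (1996) 1365–1391.

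[3] M. Krstić, L. Bhan, Families of control-cost-parametrized inverse-optimal universal stabilizers, arXiv:2606.09047 (2026).

[4] M. Krstić, Contractor-expander and universal inverse optimal positive nonlinear control, arXiv:2603.02530 (2026).

[5] M. Ghisi, M. Gobbino, A. Haraux, The remarkable effectiveness of time-dependent damping terms for second order evolution equations, arXiv:1506.06915 (2015).

[6] J. L. Vázquez, The nonlinearly damped oscillator, *ESAIM: Control, Optimisation and Calculus of Variations* 9 (2003) 231–246.

[7] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484 (2026).

[8] S. P. Bhat, D. S. Bernstein, Continuous finite-time stabilization of the translational and rotational double integrators, *IEEE Transactions on Automatic Control* 43 (1998) 678–682.

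[9] K.-K. D. Young, P. V. Kokotović, V. I. Utkin, A singular perturbation analysis of high-gain feedback systems, *IEEE Transactions on Automatic Control* 22 (1977) 931–938.

[10] N. Elia, S. K. Mitter, Stabilization of linear systems with limited information, *IEEE Transactions on Automatic Control* 46 (2001) 1384–1400.

[11] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
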